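# Gram-Matrix Codebooks for Unsourced Random Access with Arbitrary Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsourced random access (U-RA), $K$ active users share one codebook and the receiver recovers the list of transmitted messages. For independent uniform messages, Gaussian codebooks reach the Shannon limit of the AWGN channel. We ask how much more power the best deterministic codebook needs if it must work for every choice of messages. At high spectral efficiency, the excess is exactly the optimal constant in a high-dimensional autoconvolution inequality. Random codebooks that are invariant under sign changes, including Gaussian ones, need at least 4.34 dB more than the Shannon limit for large even $K$. If the users' polarities are also arbitrary, we prove that 4.34 dB is the exact excess over all codebooks. For the standard channel, we construct codebooks from random Gram matrices that need only 2.17 dB, for any number of users. No codebook gets below 1.33 dB as $K\to\infty$. Gaussian codebooks are therefore strictly suboptimal for this problem, and the new construction is within 0.84 dB of the optimum.

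## I. Introduction

In machine-type communication, a large population of devices reports to one access point, and only a small, unpredictable part of it is active at any time. The U-RA model [1] describes this situation by giving all devices the same codebook and asking the receiver only for the list of messages. Decoding is then a sparse recovery problem whose measurement matrix is the codebook.

Building on coded compressed sensing [2], Fengler, Jung and Caire [3] combined a sparse regression code (SPARC) with an outer code for the OR-channel. They let first the blocklength and then the number of users grow. Under a decoupling hypothesis for the optimal inner decoder, they showed that the sum-rate reaches the Shannon capacity, so that nothing is lost by the lack of coordination. The same threshold governs support recovery with Gaussian matrices [4], [5].

These results average over independent uniform messages. Reports from sensors that observe a common event need be neither independent nor uniform. A coordinated system is unaffected, because time division reaches the sum capacity for every tuple of messages. An unsourced system cannot assign time slots. This raises two questions. What does the lack of coordination cost when the messages are arbitrary? Are Gaussian codebooks still the right choice?

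Dueck [6] showed that the maximal-error capacity region of a multiple-access channel can be smaller than its average-error region. Even with list decoding, exact results are confined to special channels [7]. The constructions of [2], [3] would need a zero-error code for the OR-channel, whose rate vanishes as the number of users grows [3, Sec. VI]. Schemes that decode a sum of codewords and then invert an algebraic code [8] treat all message sets alike, but the underlying computation rate [9] costs a factor $K$ in power. Restricted isometry arguments [10] cover all sparse vectors without giving sharp constants. For Euclidean superimposed codes, the rate bounds of [11], [12] differ by a factor of two.

The obstacle is that sums of codewords are not spread evenly. Sums of Gaussian codewords crowd near the origin. Random messages almost never fall there, but a code for arbitrary messages has to resolve this region too. We avoid the crowding with codewords made of Gram matrices $UU^*$. Such matrices appear in covariance-based activity detection [13], where they are created by a multi-antenna receiver. Here the users transmit their entries over a scalar channel. The property we exploit is classical: a square complex Wishart matrix with given trace is uniformly distributed [14], [15].

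The contributions of this work are the following.

- We prove a coding theorem for arbitrary messages and general input distributions (Theorem 1).
- We show that Gram-matrix codebooks approach the Shannon limit within a factor $\sqrt e$ in power, uniformly in $K$ (Theorem 2).
- We identify the optimal factor at high spectral efficiency with an autoconvolution constant $\Lambda_K$. We bound it below by a quantity that tends to $e/2$ (Theorem 3).
- For arbitrary polarities and even $K$, we show that the optimal factor over all codebooks is $(K/(K-1))^{K-1}$ (Theorem 4). Sign-symmetric ensembles pay at least this factor on the standard channel as well (Corollary 1).

We do not determine the value of $\Lambda_K$.

Section II gives the model and Section III the coding theorem. Section IV analyses the new codebooks. Section V proves the converse for all codes, and Section VI treats sign symmetry. Section VII compares the bounds.

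## II. Channel Model

Logarithms are natural and rates are in nats. The $K\ge2$ active users share a codebook $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$ with $\|\mathbf x_i\|^2\le nP$. The receiver observes

$$\mathbf y=\sum_{k=1}^K\mathbf x_{w_k}+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_n),\tag{1}$$

and outputs a list $g(\mathbf y)$ of at most $K$ messages. We take the per-user error probability at the worst tuple of messages:

$$P_e=\max_{w_1,\dots,w_K}\ \frac1K\sum_{k=1}^K\mathbb P\big(w_k\notin g(\mathbf y)\big).\tag{2}$$

The probability is over the noise only.

Let $\rho=KP$ be the total SNR. A sum-rate $S>0$ is *achievable* at $\rho$ if there are codes with $M=\lceil e^{nS/K}\rceil$ and $P_e\to0$ as $n\to\infty$. Let $\rho_K(S)$ be the infimum of such $\rho$. Since $E_b/N_0=\rho\ln2/(2S)$, ratios of required SNR are also ratios of required energy per bit. The Shannon limit is $\rho=e^{2S}-1$. As in [3], the blocklength tends to infinity before the number of users does.

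In the *signed channel*,

$$\mathbf y=\sum_{k=1}^Kh_k\mathbf x_{w_k}+\mathbf z,\qquad h_k\in\{-1,1\},\tag{3}$$

the polarities $h_k$ are unknown to the receiver. The maximum in (2) is then over all polarities and all tuples of distinct messages. We write $\rho_K^\pm(S)$ for the required SNR.

We use the constants

$$e_1=1,\qquad e_k=\Big(\frac k{k-1}\Big)^{k-1}\quad(k\ge2),$$

which increase to $e$. For a random vector $V$, let $\mathcal I(V)=I(V;V+Z)$, where $Z$ is an independent standard Gaussian vector. The chain rule and data processing give

$$\mathcal I(V_1+V_2)\le\mathcal I(V_1)+\mathcal I(V_2)\qquad\text{for independent }V_1,V_2.\tag{4}$$

## III. Coding for Arbitrary Messages

We build codewords from many sections of length $m$, each drawn from a law $\mu$ on $\mathbb R^m$. By selecting particular messages one can make the sections of different users dependent. Their marginal laws cannot be changed if all codewords have composition close to $\mu$. This leads to the following quantity.

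Call $a=(a_1,\dots,a_j)$, with $1\le j\le K$, *admissible* for (1) if its entries are positive integers with sum at most $K$. Call it admissible for (3) if its entries are $\pm1$. Define

$$F(a)=\inf_\pi\Big\{D(\pi\,\|\,\mu^{\otimes j})+\mathcal I\Big(\sum_{k=1}^ja_kX_k\Big)\Big\},\qquad (X_1,\dots,X_j)\sim\pi.\tag{5}$$

The infimum is over all *couplings*, that is, all laws $\pi$ whose $j$ marginals equal $\mu$.

**Theorem 1.** Consider either channel. Let $\mu$ have second moment at most $mP_0$, with $P_0>0$, and suppose that

$$F(a)\ge\frac jK\,mS_0\tag{6}$$

for every $j$ and every admissible $a$ of length $j$. Then every $S<S_0$ is achievable at every $\rho>KP_0$.

*Proof.* See Appendix A. ∎

**Remark 1.** The decoder first produces a list of bounded size and then resolves it with a short extra segment. The list size is controlled by extracting candidates that each contain a new codeword, as in the argument of Zyablov and Pinsker [16]. Gu [17] analysed random codes with bounded lists for the noiseless binary adder channel.

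## IV. Gram-Matrix Codebooks

### A. Construction

Identify the Hermitian $d\times d$ matrices, equipped with the Frobenius norm, with $\mathbb R^m$ for $m=d^2$. Let $U\in\mathbb C^{d\times r}$ have i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, and let $\mu$ be the law of

$$X=UU^*-r\sigma^2I_d.\tag{7}$$

Every entry of $X$ has mean zero and variance $r\sigma^4$. The power per channel use is therefore $r\sigma^4$.

The channel adds Gram matrices, which amounts to concatenating their factors:

$$\sum_kU_kU_k^*=(U_1|\cdots|U_K)(U_1|\cdots|U_K)^*.$$

If $Kr=d$, the density of this sum on the positive cone depends only on its trace. The total trace over all sections is essentially fixed by the composition of the codewords. No choice of messages can then move the sum to a more crowded region. We will take $Kr$ slightly larger than $d$, so that proper subsets of the users can also be resolved.

### B. Achievable Rates

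**Lemma 1.** There are numbers $\epsilon_d\to0$ with the following property. Let $1\le t\le d$, and let $U\in\mathbb C^{d\times t}$ be any random matrix with finite differential entropy and finite fourth moments. Let $Y=UU^*+Z$, where $Z$ is an independent standard Gaussian vector in the space of Hermitian matrices. Then

$$h(U|Y)\le td\Big[\ln(\pi e)-\frac12\ln\frac{d}{2\sqrt e}+\epsilon_d\Big].\tag{8}$$

If $t=d$, then $2\sqrt e$ can be replaced by $\sqrt e$.

*Proof.* Consider first a square matrix of size $p$. For i.i.d. $\mathcal{CN}(0,1)$ entries, the density of $U$ is $\pi^{-p^2}e^{-\operatorname{tr}UU^*}$. By [14], the density of $G=UU^*$ on the positive cone, with respect to the Lebesgue measure of the Frobenius norm, is

$$\frac{e^{-\operatorname{tr}G}}{(2\pi)^{p(p-1)/2}\prod_{i<p}i!}.$$

Hence the map $U\mapsto UU^*$ sends Lebesgue measure to $c_p$ times Lebesgue measure on the cone, where

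$$c_p=\frac{\pi^{p^2}}{(2\pi)^{p(p-1)/2}\prod_{i<p}i!}.$$

Now let $U$ be an arbitrary square matrix as in the statement, and let $f(\cdot|Y)$ be the conditional density of $UU^*$. Then $u\mapsto f(uu^*|Y)/c_p$ is a probability density. Gibbs' inequality gives

$$h(U|Y)\le\ln c_p+h(UU^*|Y)=\ln c_p+h(Z|Y)\le\ln c_p+\frac{p^2}2\ln(2\pi e)=:p^2\beta_p.\tag{9}$$

By Stirling's formula, $\sum_{i<p}\ln i!=\frac{p^2}2\ln p-\frac34p^2+o(p^2)$. Therefore

$$\beta_p=\ln(\pi e)-\frac12\ln\frac p{\sqrt e}+o(1).\tag{10}$$

This proves the claim for $t=d$.

Next let $t\le d$. For a set $T$ of $t$ rows, the submatrix $U_T$ is square, and the corresponding principal block of $Y$ is $U_TU_T^*+Z_{TT}$. So (9) gives $h(U_T|Y)\le t^2\beta_t$. Han's inequality [18, Sec. 17.6] bounds $h(U|Y)/d$ by the average over $T$ of $h(U_T|Y)/t$. Thus

$$h(U|Y)\le td\,\beta_t.\tag{11}$$

Finally, put $q=\lfloor d/t\rfloor$, so that $d/2<qt\le d$. Concatenate $q$ independent copies of $U$ into a matrix $\bar U$. By (4), and by (11) applied to $\bar U$,

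$$q\,h(U|Y)=q\big[h(U)-\mathcal I(UU^*)\big]\le h(\bar U)-\mathcal I(\bar U\bar U^*)\le qtd\,\beta_{qt}.$$

Since $qt>d/2$, (8) follows from (10). ∎

**Theorem 2.** For every $K$ and every $S>\frac12\ln2$,

$$\rho_K(S)\le\frac{2S}{2S-\ln2}\,\sqrt e\;e^{2S}.\tag{12}$$

*Proof.* Fix $S_1>S_0>S$ and put $\lambda=2S/(2S-\ln2)$. For large $d$, choose

$$r=\lceil\lambda d/K\rceil,\qquad d\sigma^4=\sqrt e\,e^{2S_1}.$$

We verify (6) for the law (7).

Take an admissible $a$ of length $j$ and a coupling of $X_1,\dots,X_j$ with finite divergence. Given these variables, draw the factors $U_k$ independently from their conditional laws given $X_k$. Each $U_k$ is Gaussian, and the divergence from the product law is unchanged. Put

$$U=(U_1|\cdots|U_j),\qquad t=jr,\qquad Y=\sum_ka_kU_kU_k^*+Z.$$

Since $\mathbb E\|U\|_F^2=td\sigma^2$, the expression minimized in (5) equals

$$td\ln(\pi e\sigma^2)-h(U|Y).\tag{13}$$

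Multiplying $U_k$ by $\sqrt{a_k}\ge1$ can only increase differential entropy. The bounds of Lemma 1 therefore remain valid with the weights $a_k$.

If $t\le d$, then (8) shows that (13), divided by $m=d^2$, is at least

$$\frac td\Big(S_1-\frac{\ln2}2-\epsilon_d\Big)\ge\frac jK\,\lambda\Big(S_0-\frac{\ln2}2\Big)\ge\frac jKS_0.$$

If $t>d$, write $U=(U'|U'')$ with $U'$ square, and use

$$h(U|Y)\le h(U'')+h(U'|U'',Y).$$

The first term is at most $(t-d)d\ln(\pi e\sigma^2)$. The square case of Lemma 1, applied conditionally on $U''$, bounds the second. Hence (13), divided by $d^2$, is at least $S_1-\epsilon_d\ge S_0$.

So Theorem 1 applies for all large $d$. The total power $Kr\sigma^4$ tends to $\lambda\sqrt e\,e^{2S_1}$ as $d\to\infty$. Letting $S_1\downarrow S$ proves (12). ∎

## V. Converse for All Codebooks

A code that works for all messages also works for every distribution on the messages, however dependent. This observation underlies [6]. It limits the number of sums of codewords near any point.

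**Lemma 2.** Consider a code for either channel, with error probability $P_e$. Let $\mathcal T$ be a nonempty set of allowed inputs, including the polarities in the case of (3). Let $\mathbf v(\omega)$ be the noiseless output for $\omega\in\mathcal T$. For all $s>0$ and $\mathbf c\in\mathbb R^n$,

$$\ln\sum_{\omega\in\mathcal T}e^{-\frac s2\|\mathbf v(\omega)-\mathbf c\|^2}\le\frac n2(s-1-\ln s)+P_eK\ln M+K\ln(4K).\tag{14}$$

*Proof.* Draw $\omega$ with probability proportional to its term in the sum, and let $nb=\mathbb E\|\mathbf v(\omega)-\mathbf c\|^2$. The left side of (14) equals $H(\omega)-nsb/2$. The Gaussian capacity bound gives $I(\omega;\mathbf y)\le\frac n2\ln(1+b)$.

Given $\mathbf y$, describe each user's input by its polarity, by whether its message is in the list, and by its index in the list or in the codebook. This gives

$$H(\omega|\mathbf y)\le K\ln(4K)+P_eK\ln M.$$

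The claim follows from $\ln(1+b)-sb\le s-1-\ln s$. ∎

The next lemma shows that some crowding cannot be avoided.

**Lemma 3.** Let $X\in\mathbb R^n$ have characteristic function $\phi$ and satisfy $\mathbb E\|X\|^2\le nP$. For every integer $k\ge2$, every $s>0$ and $\xi\sim\mathcal N(0,sI_n)$,

$$\mathbb E|\phi(\xi)|^k\ge\Big[\frac e{e_k}(1+skP)\Big]^{-n/2}.\tag{15}$$

*Proof.* See Appendix B. ∎

For a law $\nu$ on $\mathbb R^m$ with second moment $mP_\nu\in(0,\infty)$, let $\|\nu^{*K}\|_\infty$ be the essential supremum of the density of its $K$-fold convolution. It is infinite if there is no bounded density. Define the scale-invariant quantities

$$\Lambda(\nu)=2\pi e\,KP_\nu\,\|\nu^{*K}\|_\infty^{2/m},\qquad \Lambda_K=\inf_{m\ge1}\ \inf_\nu\Lambda(\nu).\tag{16}$$

A standard Gaussian law has $\Lambda(\nu)=e$.

**Theorem 3.** For every $K$,

$$\lim_{S\to\infty}\frac{\rho_K(S)}{e^{2S}-1}=\Lambda_K,\qquad\text{and}\qquad\frac{e_{2K}}2\le\Lambda_K\le\sqrt e.\tag{17}$$

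Moreover, for every $S>0$,

$$\rho_K(S)\ge\Lambda_Ke^{2S}-2\sqrt{\Lambda_K}\,e^S.\tag{18}$$

*Proof.* *Lower bound on $\Lambda_K$.* Let $V,V'$ be independent with law $\nu^{*K}$, and let $\phi$ be the characteristic function of $\nu$. By Lemma 3,

$$\Big(\frac{2\pi}s\Big)^{m/2}\|\nu^{*K}\|_\infty\ge\mathbb Ee^{-\frac s2\|V-V'\|^2}=\mathbb E|\phi(\xi)|^{2K}\ge\Big[\frac e{e_{2K}}(1+2sKP_\nu)\Big]^{-m/2}.$$

Letting $s\to\infty$ gives $\Lambda(\nu)\ge e_{2K}/2$.

*Converse.* Suppose that $S$ is achievable at $\rho$. Let $V$ be a sum of $K$ independent uniformly chosen codewords. Apply (16) to the uniform law on the codebook convolved with $\mathcal N(0,I_n/(sK))$. This gives

$$\Big(\frac s{2\pi}\Big)^{n/2}\sup_{\mathbf c}\mathbb Ee^{-\frac s2\|V-\mathbf c\|^2}\ge\Big[\frac{\Lambda_K}{2\pi e(\rho+1/s)}\Big]^{n/2}.$$

Now apply Lemma 2 to all $M^K$ tuples, divide by $n$, and let $n\to\infty$. We obtain

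$$S-\frac12\ln\frac{e(1+s\rho)}{\Lambda_K}\le\frac12(s-1-\ln s),$$

or equivalently $\rho\ge\Lambda_Ke^{2S-s}-1/s$. Taking $s=e^{-S}/\sqrt{\Lambda_K}$ and using $e^{-s}\ge1-s$ proves (18).

*Achievability.* Choose $\nu$ with $\Lambda(\nu)$ close to $\Lambda_K$. Convolution with a narrow Gaussian does not increase $\|\nu^{*K}\|_\infty$ and changes $P_\nu$ arbitrarily little. We may therefore assume that $\nu$ itself has a bounded density. Scale it so that $KP_\nu=\Lambda(\nu)e^{2S_0}$, and take $\mu=\nu$ in (5).

Let $p_a$ be the density of $V=\sum_ka_kX_k$ when the $X_k$ are independent. For any coupling with finite divergence,

$$D(\pi\|\nu^{\otimes j})\ge-h(V)-\ln\|p_a\|_\infty,\qquad\mathcal I(V)\ge h(V)-\frac m2\ln(2\pi e).$$

The first inequality is data processing, and the second follows from $h(V+Z)\ge h(V)$. Adding them gives

$$F(a)\ge mS_0-\ln\frac{\|p_a\|_\infty}{\|\nu^{*K}\|_\infty}.$$

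For $j=K$, the only admissible vector is $(1,\dots,1)$, and the last term vanishes. For $j<K$, we have $\|p_a\|_\infty\le\|\nu\|_\infty$, so the subtracted term is bounded above independently of the scaling. Thus (6) holds for all large $S_0$. Theorem 1 gives $\rho_K(S)\le\Lambda(\nu)e^{2S}$ for all large $S$.

Together with (18), this proves the limit in (17). Theorem 2 then gives $\Lambda_K\le\sqrt e$. ∎

**Remark 2.** Theorem 3 has a one-dimensional relative in additive combinatorics. The size of generalized Sidon sets is governed by the smallest supremum of an autoconvolution on an interval [19], and Fourier moments are a standard tool for bounding it [20]. In (16) the constraint is on the second moment and the dimension is free.

## VI. Sign-Symmetric Codebooks

The lower bound on $\Lambda_K$ used differences of two sums in order to obtain a nonnegative Fourier transform. With arbitrary signs and even $K$, a single sum suffices. We must, however, exclude the trivial cancellation of a codeword against its own negative. The following lemma does this.

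**Lemma 4.** Let $K\le M$ be even, and let $c_1,\dots,c_M\in[-1,1]$ have mean $\bar c$. Let $E_K$ be the average of $\prod_{i\in T}c_i$ over all $K$-element sets $T$. Then

$$E_K\ge2^{-K}|\bar c|^K-(4K)^KM^{-K/2}.$$

*Proof.* See Appendix C. ∎

**Theorem 4.** For every even $K$ and every $S\ge\ln4$,

$$e_Ke^{2S}-6e^S\le\rho_K^\pm(S)\le e_Ke^{2S}.\tag{19}$$

*Proof.* *Converse.* Suppose that $\rho<e_Ke^{2S}-6e^S$, and put

$$s=\frac{e^{-S}}5,\qquad Q=\frac e{e_K}(1+s\rho).$$

Since $2\le e_K<e$ and $e^S\ge4$,

$$Q<\frac e2+\frac e5e^S<e^S.\tag{20}$$

Also $e_Ke^{2S-s}\ge e_Ke^{2S}-e^S>\rho+1/s$, so that

$$\delta:=S-\frac12\ln Q-\frac12(s-1-\ln s)=\frac12\ln\frac{e_Ke^{2S-s}}{\rho+1/s}>0.$$

Take any codebook. Let $\Xi^\pm$ be the sum of $e^{-s\|\mathbf v(\omega)\|^2/2}$ over all $N=2^KM(M-1)\cdots(M-K+1)$ signed inputs. Write each term as $\mathbb Ee^{\mathrm i\langle\xi,\mathbf v(\omega)\rangle}$ with $\xi\sim\mathcal N(0,sI_n)$, and average over the signs. This shows that $\Xi^\pm/N$ is the expectation of $E_K$ for the numbers $c_i=\cos\langle\xi,\mathbf x_i\rangle$.

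The mean of these numbers is the characteristic function of a random codeword with a random sign. Lemmas 3 and 4 therefore give

$$\frac{\Xi^\pm}N\ge2^{-K}Q^{-n/2}-(4K)^KM^{-K/2}.$$

Since $M^K=e^{nS+o(n)}$, (20) makes the second term negligible. Hence, uniformly over codebooks,

$$\ln\Xi^\pm\ge\frac n2(s-1-\ln s)+\delta n-o(n).\tag{21}$$

Lemma 2 now gives $\liminf P_e\ge\delta/S>0$.

*Achievability.* Let $S_0>S$. Take $m=1$ and $\mu=\mathcal N(0,P_0)$ with $KP_0=e_Ke^{2S_0}$. By symmetry, $F(a)$ depends only on the length $j$, and we call it $F_j$.

Put $Y=\sum_kX_k+Z$. Decompose $(X_1,\dots,X_j)$ into its component along $(1,\dots,1)$ and the orthogonal component, which has energy at most $jP_0$. For every coupling,

$$h(X_1,\dots,X_j|Y)\le\frac12\ln\frac{2\pi e}j+\frac{j-1}2\ln\frac{2\pi e\,jP_0}{j-1},$$

where the last term is absent for $j=1$. Subtracting this from $\frac j2\ln(2\pi eP_0)$ gives

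$$F_j\ge\frac12\ln\frac{jP_0}{e_j}\ge S_0+\frac12\ln\frac jK.$$

For $\tau\in[\frac12,1]$ and $S_0\ge\ln2$ we have $S_0+\frac12\ln\tau\ge\tau S_0$, by concavity and a check of the endpoints. So (6) holds for $j\ge K/2$.

For smaller $j$, take $q=\lfloor K/j\rfloor$ independent copies of a coupling. By (4), $qF_j\ge F_{qj}\ge qjS_0/K$. Apply Theorem 1 and let $S_0\downarrow S$. ∎

The same lower bound limits the usual random codebooks even when all polarities are $+1$.

**Corollary 1.** Let $K$ be even, $S\ge\ln4$ and $\rho<e_Ke^{2S}-6e^S$. Consider a random codebook of sum-rate $S$ that obeys the power constraint and whose law is invariant under changing the sign of any single codeword. There is an $\epsilon>0$ such that, with probability tending to one, every decoder has $P_e\ge\epsilon$ on the channel (1).

*Proof.* We may fix the codewords and multiply them by independent uniform signs. Select $n$ disjoint subcodebooks of size $\lfloor M/n\rfloor$. Each has sum-rate $S-o(1)$, so it satisfies (21). Its value of $\Xi^\pm$ does not depend on the random signs.

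Let $\Xi^+$ be the part of $\Xi^\pm$ in which all polarities are $+1$. Then $0\le\Xi^+\le\Xi^\pm$ and $\mathbb E\,\Xi^+=2^{-K}\Xi^\pm$. Consequently,

$$\mathbb P\big(\Xi^+\ge2^{-K-1}\Xi^\pm\big)\ge2^{-K-1}.$$

These events are independent across subcodebooks, so one of them occurs with probability tending to one. Lemma 2 then gives $P_e\ge\delta/S-o(1)$. ∎

## VII. Comparison of the Bounds

Corollary 1 covers codebooks with independent spherical, truncated Gaussian or uniform BPSK codewords. Since $\sqrt e<2\le e_K$, all of them are suboptimal at high rates.

**Corollary 2.** For every even $K$ and all sufficiently large $S$, Gram-matrix codebooks need strictly less power on the channel (1) than any sign-symmetric ensemble. For even $K\ge4$, this holds at every sum-rate of at least 4 bits per channel use.

*Proof.* Compare Theorem 2 with Corollary 1. For $S\ge4\ln2$ and $K\ge4$, use $\frac87\sqrt e<1.89<e_4-\frac6{16}$. ∎

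The table gives the excess of the required $E_b/N_0$ over the Shannon limit as $S\to\infty$, in dB.

| | $K=2$ | $K=4$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|---|
| Lower bound for all codebooks, $e_{2K}/2$ | 0.74 | 1.05 | 1.22 | 1.33 |
| Achieved by Gram-matrix codebooks, $\sqrt e$ | 2.17 | 2.17 | 2.17 | 2.17 |
| Exact optimum for the signed channel, and lower bound for sign-symmetric ensembles, $e_K$ | 3.01 | 3.75 | 4.12 | 4.34 |

**Remark 3.** The error terms in (12), (18) and (19) are uniform in $K$. The last column is therefore also obtained by first letting $K\to\infty$ (through even values in the last row) at fixed sum-rate and fixed $E_b/N_0$, which is the regime of [3], and only then letting the sum-rate grow.

## VIII. Summary and Outlook

For arbitrary messages, the lack of coordination costs power. At high spectral efficiency the cost is the autoconvolution constant $\Lambda_K$, which lies between 1.33 dB and 2.17 dB in the limit of many users. The upper bound comes from Gram-matrix codebooks. Their asymmetry is essential, because robustness to the users' polarities raises the optimal cost to 4.34 dB.

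The main open question is whether $\Lambda_K$ tends to $\sqrt e$. Our decoder uses exhaustive search, and our construction uses messages that are long compared with the number of users. It would be useful to obtain the same gain with efficient decoding or with messages of length $O(\log K)$. Finally, the converses concern deterministic encoders and do not apply to users who randomize their codewords.

## Appendix A: Proof of Theorem 1

Fix $S<S_1<S_2<S_3<S_0$.

*1) Reduction to a finite alphabet.* Choose a finite partition of $\mathbb R^m$ such that the centroid $\hat X$ of the cell containing $X\sim\mu$ satisfies $\mathbb E\|X-\hat X\|^2\le\epsilon$. Merge cells with equal centroids. The second moment of $\hat X$ is at most that of $X$.

Given a coupling of $\hat X_1,\dots,\hat X_j$, draw the $X_k$ independently from $\mu$ restricted to the respective cells. This gives a coupling of $\mu$ with the same divergence from the product law. Let $V=\sum a_kX_k$ and $\hat V=\sum a_k\hat X_k$, so that $\mathbb E\|V-\hat V\|^2\le K^2\epsilon$.

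Split the noise into independent parts $Z_1,Z_2$ with variances $1-\gamma$ and $\gamma$. Then

$$\mathcal I(V)\le I(\hat V;\hat V+Z_1)+I(V-\hat V;V-\hat V+Z_2)\le\frac{\mathcal I(\hat V)}{1-\gamma}+\frac{K^2\epsilon}{2\gamma}.$$

The first step is data processing and the bound for parallel channels. The second uses the concavity of mutual information in the SNR [21]. Taking $\gamma$ and then $\epsilon$ small, we may assume that $\mu$ has finite support and satisfies (6) with $S_3$ in place of $S_0$.

*2) Test statistics.* For each admissible $a$, let $\pi_a$ attain the minimum in (5). It has full support on $(\operatorname{supp}\mu)^j$. Otherwise, mixing in $\mu^{\otimes j}$ with a small weight $u$ would lower the divergence by order $u\ln(1/u)$. It would change the mutual information by only $O(u)$, because the finitely many Gaussian output laws have bounded pairwise divergences.

Let $\pi_a(x|y)$ be the posterior of $x=(x_1,\dots,x_j)$ given $a\cdot x+Z=y$, where $a\cdot x=\sum_ka_kx_k$. Put

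$$\imath_a(x,y)=\ln\frac{\pi_a(x|y)}{\mu^{\otimes j}(x)}.$$

For every $y$,

$$\mathbb E_{X\sim\mu^{\otimes j}}\,e^{\imath_a(X,y)}=1.\tag{22}$$

Up to an additive constant, the gradient of the objective in (5) at $\pi_a$ is $x\mapsto\mathbb E\,\imath_a(x,a\cdot x+Z)$. The mean of this function under $\pi_a$ is $F(a)$. First-order optimality therefore gives

$$\mathbb E_{X\sim\pi}\,\imath_a(X,a\cdot X+Z)\ge F(a)\ge\frac jKmS_3\qquad\text{for every coupling }\pi.\tag{23}$$

*3) Code and decoder.* Let $L=\lceil K\ln(2M)/(mS_1)\rceil$ and $n'=n-mL$. Both are of order $n$. Draw $2M$ codewords independently. Codeword $i$ consists of $L$ independent sections $x_{i,1},\dots,x_{i,L}$ with law $\mu$, followed by a tail of $n'$ independent entries uniform on $[-\sqrt{P_0},\sqrt{P_0}]$.

Discard the codewords whose empirical distribution of sections is more than $\eta$ from $\mu$ in total variation. For small $\eta>0$, the remaining codewords obey the power constraint. With probability tending to one there are at least $M$ of them, and we keep $M$.

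Represent a channel input by its integer vector $\theta$ of multiplicities or polarities. A candidate $\theta$ *passes* if, for every nonempty $J\subseteq\operatorname{supp}\theta$,

$$\sum_{l=1}^L\imath_{\theta_J}\Big((x_{i,l})_{i\in J},\ y_l-\sum_{i\notin J}\theta_ix_{i,l}\Big)\ge\frac{|J|}KmLS_2.\tag{24}$$

Among the passing candidates, the decoder selects one whose noiseless tail is closest to the received tail, and outputs its support.

*4) The transmitted input passes.* For retained codewords, the empirical law of $(x_{i,l})_{i\in J}$ over $l$ has marginals within $\eta$ of $\mu$. By compactness, it is arbitrarily close to a coupling when $\eta$ is small. For the transmitted input, (23) then shows that the mean of the left side of (24) exceeds the threshold by a positive multiple of $L$.

Given the codebook, the summands are independent. Their variances are bounded, since the alphabet is finite and $\imath_a$ grows at most linearly in $y$. By Chebyshev's inequality, the transmitted input fails with probability $O(1/L)$, uniformly over inputs.

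*5) Few candidates pass.* We count candidates among all $2M$ codewords, which can only increase their number. Fix the transmitted input $\theta^0$ and an integer $b$. Let $\mathcal E(\theta^0)$ be the event that the passing candidates together use more than $bK$ messages outside $\operatorname{supp}\theta^0$. On this event there are passing candidates $\theta^1,\dots,\theta^b$ for which all the sets

$$J_q=\operatorname{supp}\theta^q\setminus\bigcup_{p<q}\operatorname{supp}\theta^p,\qquad q=1,\dots,b,$$

are nonempty.

Fix such a sequence. Reveal the noise and the transmitted codewords, and then the codewords indexed by $J_1,J_2,\dots$ in turn. In the test (24) for $\theta^q$ and $J_q$, the second argument depends only on what was revealed earlier. By (22) and Markov's inequality, this test is passed with conditional probability at most $e^{-|J_q|mLS_2/K}$.

Given the earlier candidates, the number of choices of $\theta^q$ with $|J_q|=j$ is at most $C(2M)^j\le Ce^{jmLS_1/K}$, where $C$ depends only on $K$ and $b$. Thus, over the codebook and the noise,

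$$\mathbb P\big(\mathcal E(\theta^0)\big)\le\big(CKe^{-mL(S_2-S_1)/K}\big)^b.$$

There are $e^{O(n)}$ inputs. For a large enough constant $b$, the sum of these probabilities over all $\theta^0$ tends to zero. By Markov's inequality, all but a vanishing fraction of codebooks make $\mathcal E(\theta^0)$ have vanishing probability uniformly in $\theta^0$. Outside this event, the number of passing candidates is bounded by a constant.

*6) Resolving the list.* For two distinct inputs, the difference of their noiseless tails has a density bounded by $(4P_0)^{-n'/2}$. Its squared norm is therefore at most $cn'$ with probability at most $(2\pi ec/(4P_0))^{n'/2}$. There are $e^{O(n)}$ pairs of inputs. For small $c>0$, with probability tending to one, all pairs have squared distance greater than $cn'$.

The noise on the tail is independent of the list of passing candidates. So the probability that a wrong member of a bounded list is closer than the transmitted input is $O(e^{-cn'/8})$.

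For all large $n$, some codebook has the properties in steps 3, 5 and 6 simultaneously. Together with step 4, this gives $P_e\to0$. ∎

## Appendix B: Proof of Lemma 3

Write $\gamma_s=\mathcal N(0,sI_n)$ and put $\eta=1/(1+skP)$. By Jensen's inequality,

$$\int\phi\,d\gamma_{\eta s}=\mathbb Ee^{-\eta s\|X\|^2/2}\ge e^{-\eta snP/2}.$$

A Gaussian integral gives

$$\Big[\int\Big(\frac{d\gamma_{\eta s}}{d\gamma_s}\Big)^{\frac k{k-1}}d\gamma_s\Big]^{k-1}=\Big[\eta\Big(1+\frac{1-\eta}{k-1}\Big)^{k-1}\Big]^{-n/2}.$$

Apply Hölder's inequality under $\gamma_s$, with exponents $k$ and $k/(k-1)$. Since $\eta skP=1-\eta$, we obtain

$$\int|\phi|^kd\gamma_s\ge\Big[\eta\,e^{-(1-\eta)}\Big(1+\frac{1-\eta}{k-1}\Big)^{k-1}\Big]^{n/2}.$$

By concavity of the logarithm, $\big(1+\frac{1-\eta}{k-1}\big)^{k-1}\ge e_k^{1-\eta}$. The bracket is therefore at least $\eta(e_k/e)^{1-\eta}\ge\eta e_k/e$, which proves (15). ∎

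## Appendix C: Proof of Lemma 4

Let $E_i$ be the average of the products over $i$-element sets, with $E_0=1$. Differentiate $\prod_i(z-c_i)$ exactly $M-K$ times and normalize the leading coefficient. The result is

$$\sum_{i=0}^K(-1)^i\binom KiE_iz^{K-i}.$$

By Rolle's theorem its roots $r_1,\dots,r_K$ are real. Their mean is $\bar c$, their product is $E_K$, and

$$\sum_k(r_k-\bar c)^2=K(K-1)(E_1^2-E_2)=\frac{K(K-1)}{M-1}\cdot\frac1M\sum_i(c_i-\bar c)^2\le\frac{K^2}M.$$

So every root lies within $u=K/\sqrt M$ of $\bar c$.

If $|\bar c|\ge2u$, all roots have the same sign and modulus at least $|\bar c|/2$. Since $K$ is even, $E_K\ge2^{-K}|\bar c|^K$. If $|\bar c|<2u$, then $E_K\ge-(3u)^K$ and $2^{-K}|\bar c|^K\le u^K$. In both cases $E_K\ge2^{-K}|\bar c|^K-(4u)^K$. ∎
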